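# Bootstrap refinements of every order in factor-augmented regressions with weak factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap is known to be consistent in factor-augmented regressions. This paper determines how accurate it is. Let $\lambda_*$ be the smallest squared gap between the square roots of the signal eigenvalues, with zero included, and let $\rho=(N+T)/(T\lambda_*)$. If $\rho$ vanishes at any polynomial rate, one-sided confidence bounds based on principal components and $k$ nested bootstrap levels have coverage error $O\{\sqrt T\rho(\rho+T^{-1/2})^k\}$. Every polynomial order of accuracy is therefore attainable, even with very weak factors and shrinking eigengaps. The design is fixed, the loadings are bounded, and the errors are independent with light tails. The errors are either symmetric with arbitrary heteroskedasticity (wild bootstrap) or identically distributed over time (residual bootstrap), and the regression errors have a Gaussian component. Under these conditions and the rate conditions of Jiang and Yamagata (2026), their bootstrap of the bias-corrected $t$-ratio has error $O(T^{-1})$. A one-factor example shows that the single bootstrap can have error of exact order $T^{-1/2}$ in the same regime, and that the general bound cannot be improved for any $k$ when $\rho\gtrsim T^{-1/2}$. All results abstract from simulation error.

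**Keywords.** Factor model, Weak factors, Iterated bootstrap, Edgeworth expansion, Coverage error

## 1 Introduction

A factor-augmented regression explains an outcome by observed predictors $\mathbf w_t$ and by $r$ latent factors $\mathbf f_t$ that drive a panel of $N$ series observed over $T$ periods. Following Stock and Watson (2002), the factors are replaced by principal components (PCs) and the coefficients are estimated by least squares. The bootstrap is used to account for the error in the first step. Whether it improves on a bias-corrected normal approximation is a question about higher-order accuracy, and we answer it here.

### 1.1 Weak factors, rotations, and first-order theory

For strong factors, Bai and Ng (2006) obtain a centered normal limit when $\sqrt T/N\to0$. Gonçalves and Perron (2014, 2020) show that a two-step bootstrap reproduces the bias that appears when $\sqrt T/N$ has a positive limit. Bai and Ng (2023) and Jiang, Uematsu and Yamagata (2023, 2024) let the signal eigenvalues grow like $N^{\alpha_j}$ with $\alpha_j\le1$.

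Jiang and Yamagata (2026), henceforth JY, prove bootstrap consistency in this setting for a fixed target and two data-dependent targets. They require separated eigenvalues, $\alpha_r>1/2$, $N^{1-\alpha_r}/\sqrt T\to0$ and $\sqrt T/N^{\alpha_r}=O(1)$. They also propose to bootstrap the studentized bias-corrected estimator. That step has no first-order benefit, so its justification must be a refinement, which they leave unproved. To our knowledge, no refinement has been established for any of these procedures.

### 1.2 Coverage accuracy of the iterated bootstrap

With signal eigenvalues $\lambda_1>\dots>\lambda_r>\lambda_{r+1}:=0$, define

$$
\lambda_*=\min_{j\le r}\big(\sqrt{\lambda_j}-\sqrt{\lambda_{j+1}}\big)^2,\qquad \rho=\frac{N+T}{T\lambda_*},\qquad \kappa=\rho+T^{-1/2}. \tag{1}
$$

Our main result is that each bootstrap level multiplies the bound on the coverage error by $\kappa$. It holds under the conditions of Section 4.1, chiefly independent errors, a resampling scheme matched to them, and polynomial decay of $\rho$. The resulting one-sided error bounds are as follows. The middle column contains the regime studied by JY.

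| Procedure | General bound | $\sqrt T\rho=O(1)$ | $\lambda_*\asymp N\asymp T$ |
|---|---|---|---|
| Uncorrected, normal critical value | $\sqrt T\rho$ | $1$ | $T^{-1/2}$ |
| Uncorrected, single bootstrap | $\sqrt T\rho\kappa$ | $T^{-1/2}$ | $T^{-1}$ |
| Bias-corrected, normal critical value | $\sqrt T\kappa^2$ | $T^{-1/2}$ | $T^{-1/2}$ |
| Bias-corrected, bootstrap (JY) | $\sqrt T\kappa^3$ | $T^{-1}$ | $T^{-1}$ |
| Uncorrected, $k$ bootstrap levels | $\sqrt T\rho\kappa^k$ | $T^{-k/2}$ | $T^{-(k+1)/2}$ |

The fourth row is the refinement that JY anticipated. The last row goes further. If $N\asymp T$ and the eigenvalues are separated, then for every $\alpha_r>0$ and every $K$, finitely many levels give error $O(T^{-K})$. This holds although the bias of the $t$-ratio may diverge and each of the $NT$ idiosyncratic errors may have its own unknown variance.

### 1.3 Related work and method of proof

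The iteration is the additive correction of Hall and Martin (1988); see also Beran (1988). Its classical theory concerns smooth functions of finitely many sample means (Hall, 1992), which PC estimators are not.

The closest higher-order result for spectral estimators is that of Xie and Zhang (2024). They derive a one-term Edgeworth expansion for a studentized eigenvector entry and use it to justify a single residual bootstrap under i.i.d. noise. Koike (2026) and Song and Feng (2026) obtain second-order accuracy for extreme coordinates of high-dimensional sums. Koltchinskii (2022) uses iterated bootstraps to reduce the bias of smooth functionals in high dimensions.

Our proof replaces sample means by averages indexed by bipartite graphs. We show that these have cumulants of the same orders as sample means, and that the class is closed under both taking cumulants and re-estimating the model. The graph counting adapts the moment method for random matrices (Anderson, Guionnet and Zeitouni, 2010), and the use of factorial cumulant bounds follows Saulis and Statulevičius (1991). We handle the discreteness of bootstrap distributions by averaging over the original sample, an idea related to Klartag and Sodin (2012) and Angst and Poly (2017).

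Sections 2 and 3 describe the model and the procedure. Sections 4–6 give the results, Section 7 concludes, and the Appendix contains the proofs.

**Notation.** $\Phi$ is the standard normal distribution function and $z_\pi=\Phi^{-1}(\pi)$. $M$ and $M_\nu$ are the constants in the assumptions, and $C$ is a generic constant that does not depend on $N$ or $T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

## 2 Factor-augmented regression

We use the normalized model of Jiang, Uematsu and Yamagata (2023):

$$
\mathbf y=\mathbf F^0\boldsymbol\gamma^0+\mathbf W\boldsymbol\beta+\boldsymbol\epsilon=\mathbf Z^0\boldsymbol\delta^0+\boldsymbol\epsilon,\qquad \mathbf X=\mathbf F^0\mathbf B^{0\prime}+\mathbf E. \tag{2}
$$

Here $T^{-1}\mathbf F^{0\prime}\mathbf F^0=\mathbf I_r$, $\mathbf B^{0\prime}\mathbf B^0=\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, and $\mathbf W$ is $T\times p$. The rows of $\mathbf Z^0$ and $\mathbf B^0$ are $\mathbf z_t^{0\prime}$ and $\mathbf b_i^{0\prime}$. We suppress the forecast horizon and write $\epsilon_t$ for the $t$-th element of $\boldsymbol\epsilon$.

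The columns of $\hat{\mathbf F}/\sqrt T$ are the $r$ leading left singular vectors of $\mathbf X$. As usual, the unidentified signs are fixed so that corresponding columns of $\hat{\mathbf F}$ and $\mathbf F^0$ have positive inner products. Put $\hat{\mathbf B}=T^{-1}\mathbf X'\hat{\mathbf F}$, $\hat{\boldsymbol\Lambda}=\hat{\mathbf B}'\hat{\mathbf B}$ and $\hat{\mathbf E}=\mathbf X-\hat{\mathbf F}\hat{\mathbf B}'$. Least squares on $\hat{\mathbf Z}=(\hat{\mathbf F},\mathbf W)$ gives $\hat{\boldsymbol\delta}$ and residuals $\hat\epsilon_t$.

The three targets of JY are $\boldsymbol\delta_{\mathbf R}=(\boldsymbol\gamma_{\mathbf R}',\boldsymbol\beta')'$, with

$$
\boldsymbol\gamma_{\mathbf H}=\boldsymbol\gamma^0,\qquad \boldsymbol\gamma_{\hat{\mathbf H}_q}=T^{-1}\hat{\mathbf F}'\mathbf F^0\boldsymbol\gamma^0,\qquad \boldsymbol\gamma_{\hat{\mathbf H}}=\hat{\boldsymbol\Lambda}(T^{-1}\mathbf F^{0\prime}\hat{\mathbf F})^{-1}\boldsymbol\Lambda^{-1}\boldsymbol\gamma^0 .
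$$

Fix a unit vector $\mathbf c$ and let $\theta_{\mathbf R}=\mathbf c'\boldsymbol\delta_{\mathbf R}$ and $\hat\theta=\mathbf c'\hat{\boldsymbol\delta}$. The heteroskedasticity-robust $t$-ratio is

$$
S=\frac{\sqrt T(\hat\theta-\theta_{\mathbf R})}{\hat\sigma},\qquad \hat\sigma^2=\frac1T\sum_t\hat a_t^2\hat\epsilon_t^2,\qquad \hat a_t=\mathbf c'(T^{-1}\hat{\mathbf Z}'\hat{\mathbf Z})^{-1}\hat{\mathbf z}_t. \tag{3}
$$

Quantities that are undefined on a degenerate sample may be assigned by any fixed rule.

## 3 Iterated bootstrap procedure

A *population* $s$ consists of normalized $(\mathbf F,\mathbf B)$, a coefficient vector $\boldsymbol\delta$, and the laws of mutually independent errors $e_{t,i}$ and $\epsilon_t$. The matrix $\mathbf W$ is held fixed. Write $\mathbb P_s$ and $\mathbb E_s$ for probability and expectation under $s$. One resampling step is as follows.

1. Draw a sample from (2) under $s$.
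2. Compute the estimators and $S$, using the parameters of $s$ for the signs and the target.
3. Form the fitted population $\hat s$ from $(\hat{\mathbf F},\hat{\mathbf B},\hat{\boldsymbol\delta})$. Obtain its error laws from one of two schemes.
   - **(W)** Each residual is multiplied by an independent Rademacher sign.
   - **(R)** Errors are drawn independently from the centered residuals of the same series.

The schemes for $\mathbf E$ and $\boldsymbol\epsilon$ may differ. Step 2 is the direct centering of JY.

Fix $\pi\in(0,1)$. Starting from $q_0=z_\pi$, define

$$
d_k(s)=\text{the $\pi$-quantile of }S-q_k(\hat s)\text{ under }\mathbb P_s,\qquad q_{k+1}(s)=q_k(s)+d_k(s). \tag{4}
$$

Let $\hat q_k$ be $q_k$ evaluated at the population fitted to the observed data. Then $\hat q_1$ is the ordinary bootstrap-$t$ critical value, and $\hat q_k$ requires $k$ nested levels. The lower confidence bound $\hat\theta-\hat\sigma\hat q_k/\sqrt T$ covers $\theta_{\mathbf R}$ exactly when $S\le\hat q_k$. The procedure requires no knowledge of $\rho$.

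## 4 Higher-order bootstrap validity

### 4.1 Assumptions

**Assumption 1 (Design).** The integers $r$ and $p$ are fixed and known, and $\mathbf F^0,\mathbf B^0,\mathbf W,\boldsymbol\delta^0$ are nonrandom. Moreover:

(i) $\|\boldsymbol\delta^0\|\le M$ and $\max_i\|\mathbf b_i^0\|\le M$;

(ii) the smallest eigenvalue of $T^{-1}\mathbf Z^{0\prime}\mathbf Z^0$ is at least $1/M$;

(iii) $T^{-1}\sum_t\|\mathbf z_t^0\|^\nu\le M_\nu$ for every $\nu\ge1$.

**Assumption 2 (Signal strength).** $N\le T^M$ and $\rho\le T^{-1/M}$. When the target is $\boldsymbol\delta_{\hat{\mathbf H}}$, also $\lambda_1\le M\lambda_r$.

**Assumption 3 (Errors).**

(i) All $e_{t,i}$ and $\epsilon_t$ are mutually independent and have mean zero. Their $\nu$-th absolute moments are at most $(M\nu)^\nu$ for all $\nu\ge1$.

(ii) Each $\epsilon_t$ is the sum of a $N(0,\sigma_0^2)$ variable and an independent variable, with $\sigma_0\ge1/M$.

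(iii) An array resampled by (W) has symmetrically distributed entries. In an array resampled by (R), each series is identically distributed over time.

The loadings may be sparse or dense. With separated eigenvalues, $\lambda_*\asymp\lambda_r$, and the factor strengths may be heterogeneous. Relative eigengaps may also shrink: if $r=2$ and $\lambda_2=(1-g)\lambda_1$ with $g\le1/2$, then $\lambda_*\asymp g^2\lambda_1$.

Assumption 3(ii) plays the role of Cramér's condition. The idiosyncratic errors may be discrete. Scheme (W) allows every error its own distribution, and scheme (R) allows skewness.

### 4.2 Coverage accuracy

**Theorem 1 (Refinements of every order).** *Suppose Assumptions 1–3 hold. For each of the three targets and every fixed $k\ge0$,*

$$
\big|\mathbb P(S\le\hat q_k)-\pi\big|\le C\sqrt T\,\rho\,\kappa^{k},
$$

*where $C$ depends only on $k,\pi,r,p$ and the constants in the assumptions. If $\sqrt T\rho\kappa^k\to0$, then also*

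$$
S-\hat q_k=S^0-z_\pi+o_p(1),
$$

*where $S^0$ is the robust $t$-ratio for $\mathbf c'\boldsymbol\delta^0$ in the infeasible regression on $\mathbf Z^0$.*

Since $\kappa$ is polynomially small, the bound is $O(T^{-K})$ once $k$ is large enough. The second statement shows that this accuracy has no first-order cost relative to observing the factors. Applying the theorem at two values of $\pi$ controls each tail of an equal-tailed interval.

**Remark 1 (Groups of series).** Suppose the series fall into known groups of bounded size, with arbitrary contemporaneous dependence within groups. Theorems 1 and 2 remain true if independence, symmetry, identical distribution and resampling all refer to the group error vectors. See Appendix A.4.

## 5 Bootstrap bias correction

Let $b(s)$ be the mean under $\mathbb P_s$ of $\hat\theta-\theta_{\mathbf R}$ truncated to $[-T,T]$. The truncation only ensures that the mean exists. Define

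$$
S^{bc}=\sqrt T\{\hat\theta-b(\hat s)-\theta_{\mathbf R}\}/\hat\sigma ,
$$

and obtain $\hat q_k^{bc}$ from (4) with $S^{bc}$ in place of $S$. Thus $k=0$ gives normal critical values after bias correction. The case $k=1$ is the two-level procedure of JY (Section 5), applied to a scalar coefficient.

**Theorem 2 (Accuracy after bias correction).** *Suppose Assumptions 1–3 hold. For each of the three targets and every fixed $k\ge0$,*

$$
\big|\mathbb P(S^{bc}\le\hat q_k^{bc})-\pi\big|\le C\sqrt T\,\kappa^{k+2}.
$$

*In particular, the error for $k=1$ is $O(T^{-1}+\sqrt T\rho^3)$.*

JY's rate and separation conditions imply $\sqrt T\rho=O(1)$. Their procedure therefore attains the rate $T^{-1}$ that the bootstrap-$t$ has in a regression with observed factors.

**Remark 2.** The matching in Assumption 3(iii) is a real restriction, since Rademacher weights do not reproduce skewness (Davidson and Flachaire, 2008). The simulation design of JY combines these weights with skewed idiosyncratic errors and $t(5)$ regression errors. It is not covered by our theorems.

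## 6 Exact order of the error and rotation uncertainty

The next result gives the leading term of the error for every number of levels. Define polynomials by

$$
P_0(u)=u,\qquad P_{k+1}(u)=(k+1)(1+N/T)P_k(u)+\tfrac12(u+u^3)P_k'(u).
$$

Their coefficients are nonnegative, so $P_k(u)>0$ for $u>0$.

**Theorem 3 (Exact order).** *Let $r=1$, $p=0$ and $b_i^0=(\lambda/N)^{1/2}$. Let $\gamma^0=\gamma>0$ be fixed, and let all errors be independent standard normal. Suppose Assumption 1 holds, $N\le MT$, and $T^{1/M}\le\lambda\le NT^{-1/M}$. Use scheme (R) for both arrays, the target $\gamma^0$, and $\pi=1/2$. Then, for every fixed $k\ge0$,*

$$
\mathbb P(S\le\hat q_k)-\tfrac12=\{1+o(1)\}\left\{\Phi\!\left(\frac{\sqrt T\,P_k(\gamma)}{2\lambda^{k+1}}\right)-\frac12\right\}.
$$

Here $\rho\asymp1/\lambda$. The order in Theorem 1 is therefore attained whenever $\lambda=O(\sqrt T)$ and the bound is less than one.

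For example, take $\lambda=\sqrt T=N^\alpha$ with $1/2<\alpha<1$, which satisfies JY's rate conditions. The single bootstrap then has error asymptotic to $\Phi'(0)(3\gamma+\gamma^3)/(4\sqrt T)$, although the errors are Gaussian. By Theorem 2, JY's second level reduces this to $O(T^{-1})$.

**Remark 3 (Rotation uncertainty).** JY's diagnostic $\widehat{\mathrm{RU}}_j^2$ divides the bootstrap variance of the $j$-th element of $\sqrt T(\boldsymbol\gamma_{\hat{\mathbf H}_q}-\boldsymbol\gamma^0)$ by the estimated variance of $\sqrt T\hat\gamma_j$. Under Assumptions 1–3, $\widehat{\mathrm{RU}}_j^2=O_p(\rho)$; see Appendix A.2. The quantity that bounds rotation uncertainty thus also governs the gain from each bootstrap level.

## 7 Conclusion

With independent errors and a matching resampling scheme, estimating weak factors by principal components places no polynomial limit on the accuracy of bootstrap inference. Each level reduces the error bound by the factor $\rho+T^{-1/2}$. In the regime where first-order bias matters, one level can leave an error of order $T^{-1/2}$, and the two-level procedure of JY removes it.

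The theory is asymptotic for fixed $k$ and treats bootstrap means and quantiles as exact. We report no simulations, and the computational cost grows exponentially with $k$. Serial dependence, lagged outcomes among the regressors, and cross-sectional dependence of unknown form are not covered.

## Appendix A. Auxiliary results and proofs

Section A.1 introduces the objects used in the proofs. Section A.2 derives the theorems from three lemmas, which are stated and proved in Section A.3.

### A.1 Notation and preliminary definitions

**Scaling.** Let $\mathbf v_i'$ be the $i$-th row of $\mathbf B^0\boldsymbol\Lambda^{-1/2}$. Define the nonrandom numbers

$$
w_i=\frac{N^{-1}+\|\mathbf v_i\|^2}{1+r},\qquad h_i=(\lambda_*w_i)^{-1/2},\qquad u_i=\frac{h_i^2}{\rho}=\frac{T}{(N+T)w_i}.
$$

Since $\lambda_*\le\lambda_r\le M^2N$ and $\|\mathbf v_i\|^2\le M^2/\lambda_r$,

$$
\sum_iw_i=1,\qquad h_i\ge C^{-1},\qquad u_iw_i\le1,\qquad C^{-1}\le u_i\le CT,\qquad T^{-1}\le C\rho. \tag{A.1}
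$$

For a population $s$ with eigenvalues $\lambda_j(s)$, put $\ell_j=\{\lambda_j(s)/\lambda_*\}^{1/2}$ and $g_{ij}=b_{ij}\{\lambda_j(s)w_i\}^{-1/2}$. Then $\sum_iw_i\mathbf g_i\mathbf g_i'=\mathbf I_r$ and

$$
h_ix_{t,i}=\sum_j\ell_jf_{tj}g_{ij}+h_ie_{t,i}.
$$

Let $\mu_{ti}^{(\nu)}=\mathbb E_se_{t,i}^\nu$ and $\mu_t^{(\nu)}=\mathbb E_s\epsilon_t^\nu$, and define

$$
a_t=\mathbf c'(T^{-1}\mathbf Z'\mathbf Z)^{-1}\mathbf z_t,\qquad \sigma^2=\frac1T\sum_ta_t^2\mu_t^{(2)},\qquad \zeta=\frac1{T\sigma}\sum_ta_t\epsilon_t .
$$

**The bootstrap chain.** Let $s_0$ be the true population. For an array resampled by (W), we condition on the absolute values of its entries, so that $s_0$ is random and has symmetric two-point laws. Let $s_{l+1}$ be the population fitted to a sample from $s_l$. Statements about "$s$" refer to $s=s_l$ for each fixed $l$.

An event holds *with high probability* (whp) if its complement has probability $O(T^{-K})$ for every $K$. By Markov's inequality, its complement then has $\mathbb P_s$-probability at most $T^{-K}$ whp. We write $U\prec x$ if $|U|\le T^\eta x$ whp for every $\eta>0$. For arrays, the bound applies to the largest entry.

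Let $L(s)\ge1$ be the smallest number that bounds all $\|\mathbf z_t\|$ and $\|\mathbf g_i\|$ and for which all $\nu$-th absolute error moments are at most $(L\nu)^\nu$. Let $\vartheta(s)$ collect

$$
\ell_j(s)-\ell_j(s_0)\ \ (j\le r),\qquad \boldsymbol\delta,\qquad T^{-1}\mathbf Z'\mathbf Z,\qquad T^{-1}\sum_t\mathbf z_t\mathbf z_t'\mu_t^{(2)},
$$

and put $\bar\vartheta=\mathbb E\vartheta(s_0)$. Call $s_l$ *regular* if $L(s_l)\prec1$ and $\vartheta(s_l)-\bar\vartheta\prec\kappa$. Assumptions 1–3 make $s_0$ regular, and Lemma A.2 shows that regularity passes down the chain.

A *coefficient* is a smooth function of $\vartheta(s)$ that is bounded, together with each of its derivatives, uniformly in $(N,T)$. The true $\ell_j$ are at least one apart and at least one in size. Hence $1/\ell_j$ and $1/(\ell_j\pm\ell_{j'})$, $j\ne j'$, agree with coefficients on a fixed neighborhood of $\bar\vartheta$. So do $\sigma^{\pm1}$ and the entries of $\boldsymbol\delta$ and $(T^{-1}\mathbf Z'\mathbf Z)^{-1}$. We use these versions, which changes nothing whp.

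**Diagrams.** A *diagram* is a finite graph whose edges join *row* vertices to *column* vertices. A nonempty set of vertices forms the *core*, and edges within the core are *soft*. Every other vertex is joined to one parent by a *hard* edge, so that the hard edges form trees hanging from the core.

Give the row vertices independent uniform labels $t\le T$. Give the column vertices independent labels $i\le N$ with probabilities $w_i$. The value of the diagram is the average over labels of $\omega$ times a monomial. The weight $\omega$ is a nonrandom function of the labels, bounded uniformly in $(N,T)$. The monomial is a fixed product of the following factors:

- at row vertices, coordinates of $\mathbf z_t$, moments $\mu_t^{(\nu)}$ and powers of $\epsilon_t$;
- at column vertices, coordinates of $\mathbf g_i$;
- on soft edges, moments $\mu_{ti}^{(\nu)}$ and powers of $e_{t,i}$;
- on each hard edge, exactly one factor $h_i(e_{t,i}^\nu-\mu_{ti}^{(\nu)})$.

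We also allow *marks*. A mark is an isolated row vertex, on whose label $\omega$ does not depend, that carries coordinates of $\mathbf z_t$ and one factor $\epsilon_t^\nu-\mu_t^{(\nu)}$. It contributes a centered sample mean as a separate factor.

For example, $T^{-1}\sum_tf_{t1}\sum_iw_ih_ie_{t,i}g_{i1}$ is a diagram with one core vertex and one hard edge, and $\zeta$ is a combination of marks. A product of diagrams is a diagram. Holding fixed the label of one core vertex, or of one core row and one core column, gives an *array*.

Let $\mathcal D$ be the class of finite sums of coefficients times diagrams, where the number and shapes of the terms do not depend on $(N,T)$. We use four subclasses:

- $\mathcal C$ is spanned by terms containing no errors, so its elements are functions of $s$ alone;
- $\mathcal D_+$ is spanned by terms with a hard edge;
- $\mathcal I$ is spanned by terms with a hard edge or a mark;
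- $\mathcal N$ is spanned by $\mathcal D_+$, by terms with at least two marks, and by $\rho\mathcal D$.

The same symbols are used for arrays. For a class $\mathcal A$, we write $U\approx\mathcal A$ if for every $K$ there is a $Y\in\mathcal A$ such that, for each fixed $l$, $|U-Y|\le T^{-K}$ whp when $s=s_l$.

### A.2 Proofs of the theorems

**Proposition A.1 (One bootstrap level).** *Let $U$ be a statistic with $U/\sqrt T\approx\zeta+\mathcal N$, and let $d(s)$ be the $\pi$-quantile of $U-z_\pi$ under $\mathbb P_s$. Suppose $d\approx\tau\mathcal C$, where $T^{-C}\le\tau\le C\sqrt T\rho$. Then:*

*(i) $|\mathbb P(U\le z_\pi)-\pi|\le C\tau$;*

*(ii) $U^+=U-d(\hat s)$ satisfies the same hypotheses with $\tau\kappa$ in place of $\tau$.*

*Proof.* Fix a large $K$. Choose $Y\in\zeta+\mathcal N$ and $Q\in\mathcal C$ such that $\sqrt TY$ and $\tau Q$ approximate $U$ and $d$ to within $T^{-K}$.

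(i) By Lemma A.3(i), whp the distribution function of $U$ under $s_0$ is uniformly within $CT^{-K}$ of a function with derivative bounded by one. Hence

$$
|\mathbb P_{s_0}(U\le z_\pi)-\pi|\le\tau|Q(s_0)|+CT^{-K}\quad\text{whp}.
$$

Hölder's inequality over the labels, with Assumptions 1 and 3 and $\|\mathbf g_i\|^2\le1+r$, gives $\mathbb E|Q(s_0)|\le C$. Taking expectations proves (i).

(ii) Lemma A.2 gives $\Delta\in\mathcal I$ that approximates $Q(\hat s)-Q(s)$ to any prescribed polynomial order. Then $U^+/\sqrt T$ is approximated by

$$
Y^+=Y-\tau T^{-1/2}(Q+\Delta).
$$

This lies in $\zeta+\mathcal N$ because $\tau T^{-1/2}\le C\rho$. Let $c_m$ and $c_m^+$ be the scaled cumulants of $Y$ and $Y^+$ defined in Lemma A.3. By multilinearity and Lemma A.1,

$$
c_1^+=c_1-\tau T^{-1/2}(Q+\mathbb E_s\Delta),\qquad c_m^+-c_m\in\tau T^{-1/2}\mathcal C\quad(m\ge2).
$$

Apply Lemma A.3(ii) to both statistics with the same polynomial $\Pi$, and use $d=\tau Q+O(T^{-K})$. The new quantile satisfies

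$$
d^+=-\tau\,\mathbb E_s\Delta+(\Pi^+-\Pi)+O(T^{-K})\quad\text{whp}. \tag{A.2}
$$

Now $\mathbb E_s\Delta\in\rho\mathcal C$ by (A.4), and $\Pi^+-\Pi\in\tau T^{-1/2}\mathcal C$. Thus $d^+\approx\tau\kappa\,\mathcal C$. ∎

**Proof of Theorem 1.** By Lemma A.2(iii),

$$
S/\sqrt T\approx(\sigma\zeta+\mathcal D_+)(\sigma^{-1}+\mathcal I)\subset\zeta+\mathcal N.
$$

Lemma A.3 gives $d_0\approx(\sqrt T\rho+\kappa)\mathcal C\subset\sqrt T\rho\,\mathcal C$, where the inclusion uses (A.1). Apply Proposition A.1 successively to $U_k=S-q_k(\hat s)+z_\pi$. This yields $d_k\approx\sqrt T\rho\kappa^k\mathcal C$ and the coverage bound.

For the second statement, approximate $U_k$ by $\sqrt TY$ with $Y\in\zeta+\mathcal N$. Lemma A.1 gives $T\operatorname{Var}_s(Y-\zeta)\in\rho\mathcal C$. Lemma A.3(ii) gives $\sqrt T\,\mathbb E_sY=d_k+o_p(1)=o_p(1)$ at $s=s_0$. Hence $U_k=\sqrt T\zeta+o_p(1)=S^0+o_p(1)$. ∎

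**Proof of Theorem 2.** Let $V\in\sigma\zeta+\mathcal D_+$ approximate $\hat\theta-\theta_{\mathbf R}$. The truncated estimation error is bounded by $T$, and $\mathbb E_sV^2\prec1$. Exceptional events therefore contribute negligibly to expectations, and $b(s)$ is approximated by $\mathbb E_sV\in\rho\mathcal C$.

By Lemma A.2, $S^{bc}/\sqrt T$ is approximated by

$$
Y=(V-\mathbb E_sV-\rho\Delta)(\sigma^{-1}+\Delta'),\qquad \Delta,\Delta'\in\mathcal I .
$$

Thus $Y\in\zeta+\mathcal N$. By Lemma A.1 and (A.4),

$$
\mathbb E_sY=\operatorname{Cov}_s(V,\Delta')-\rho\,\mathbb E_s\{\Delta(\sigma^{-1}+\Delta')\}\in(T^{-1}+\rho^2)\,\mathcal C .
$$

Lemma A.3 now gives $d_0\approx(T^{-1/2}+\sqrt T\rho^2+\rho)\mathcal C\subset\sqrt T\kappa^2\mathcal C$. Since $\kappa^2\le C\rho$, Proposition A.1 applies with $\tau=\sqrt T\kappa^2$, and induction completes the proof. ∎

**Proof of Theorem 3.** Here $s_0$ is nonrandom, $w_i=1/N$, $h_i=(N/\lambda)^{1/2}$ and $\rho\asymp1/\lambda$. Put $\chi=\rho^{1/2}+(\lambda/N)^{1/2}$. Then $\chi\to0$ and $T^{-1}\le C\rho\chi$.

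Let $\mathcal Z\subset\mathcal C$ be spanned by $\chi\mathcal C$ and by terms containing a factor $\mu_{ti}^{(2)}-1$. Its elements are $O(\chi)$ at $s_0$. We use two facts.

(a) If $Q\in\mathcal Z$, the increment $\Delta$ of Lemma A.2(ii) has $\mathbb E_s\Delta\in\rho\mathcal Z$. For $Q\in\chi\mathcal C$, this is (A.4). Otherwise each term of $\Delta$ either keeps the factor $\mu_{ti}^{(2)}-1$ or, by (A.7), gains a factor $h_i^{-1}\le\chi$.

(b) A product of two elements of $\mathcal I$ has mean in $(\rho^2+T^{-1})\mathcal C\subset\rho\mathcal Z$. This follows by writing the mean as a product of means plus a covariance.

For a general population, write $x=1/\lambda_1(s)$, $u=\gamma(s)/\sigma(s)$, $\mathbf V=\sqrt x\,\mathbf B$ and $\mathbf P=\mathbf F\mathbf F'/T$. Up to terms with at least three hard edges, the recursion (A.5) gives

$$
T^{-1}\hat{\mathbf F}'\mathbf F=1-\frac{x}{2T}\|(\mathbf I-\mathbf P)\mathbf E\mathbf V\|^2,
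$$

$$
\frac{\hat\lambda_1}{\lambda_1(s)}=1+\frac{2\sqrt x}{T}\mathbf F'\mathbf E\mathbf V+\frac xT\Big\{\|\mathbf E\mathbf V\|^2+T^{-1}\|(\mathbf I-\mathbf V\mathbf V')\mathbf E'\mathbf F\|^2\Big\}.
$$

The omitted terms have means in $\rho^{3/2}\mathcal C$. Also,

$$
\hat\gamma=\gamma(s)\,T^{-1}\hat{\mathbf F}'\mathbf F+T^{-1}\hat{\mathbf F}'\boldsymbol\epsilon,\qquad \sigma^2(\hat s)=T^{-1}\|\mathbf y\|^2-\hat\gamma^2-\Big(T^{-1}\sum_t\hat\epsilon_t\Big)^2 .
$$

Write $\equiv$ for equality modulo $\rho\mathcal Z$ and errors of arbitrarily small polynomial order. Taking expectations and using (b),

$$
\mathbb E_s\hat\gamma-\gamma(s)\equiv-\tfrac12\gamma(s)x,\qquad \mathbb E_s\sigma^2(\hat s)-\sigma^2\equiv\gamma(s)^2x,\qquad \mathbb E_s\frac{\hat\lambda_1}{\lambda_1(s)}-1\equiv\Big(1+\frac NT\Big)x .
$$

By (b), only first derivatives matter in a Taylor expansion. The mean increment of $u$ is therefore $\equiv-x(u+u^3)/2$. More generally, the mean increment of $x^{k+1}P_k(u)$ lies in

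$$
-x^{k+2}P_{k+1}(u)+\rho^{k+2}\mathcal Z .
$$

At $\pi=1/2$, every term of $\Pi$ contains $T^{-1/2}$. Hence $d_0\approx-\tfrac12\sqrt T\,xu+\sqrt T\rho\,\mathcal Z$, and $\Pi^+-\Pi\in\tau T^{-1}\mathcal C$ in (A.2). Induction with $\tau=\sqrt T\rho^{k+1}$, using (A.2) and (a), gives

$$
d_k\approx-\tfrac12\sqrt T\,x^{k+1}P_k(u)+\sqrt T\rho^{k+1}\mathcal Z .
$$

In particular, $d_k(s_0)=-\tfrac12\sqrt T\lambda^{-k-1}P_k(\gamma)\{1+o(1)\}$.

By Lemma A.3, the distribution function of $S-\hat q_k$ is within $O(T^{-K})$ of a smooth function that equals $1/2+O(T^{-K})$ at $d_k$. That function and its derivative are uniformly within $o(1)$ of $\Phi(\cdot-d_k)$ and $\Phi'(\cdot-d_k)$. Evaluating at zero gives the result. ∎

**Proof of Remark 3.** The rotation gap is bounded by $2\|\boldsymbol\gamma\|$, and Lemma A.2 shows that it is $\approx\mathcal D_+$. By Lemma A.1, $T$ times its variance is approximated by $\rho Q$ with $Q\in\mathcal C$. Lemma A.2(ii) gives $Q(s_1)=Q(s_0)+o_p(1)=O_p(1)$. The denominator of the diagnostic is bounded away from zero whp. ∎

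### A.3 Auxiliary lemmas

**Lemma A.1 (Cumulants).** *Let $Y_1,\dots,Y_m$ be diagrams with $H$ hard edges and $H'$ marks in total. Then*

$$
T^{m-1}\operatorname{cum}_s(Y_1,\dots,Y_m)\in\rho^{H/2}\mathcal C .
$$

*The left side lies in $\rho\mathcal C$ if $H\ge1$ or $H'\ge2m-1$. For $Y\in\mathcal D$, there is a $C$ such that its $m$-th cumulant is at most $(CLm)^{Cm}T^{1-m}$ in absolute value for all $m\ge1$.*

*Proof.* Expand by multilinearity. Group the labelings by their *pattern*, the partition of the vertices into classes with equal labels. Call a pair $(t,i)$ a cell. By independence and centering, a pattern contributes only if the following three conditions hold.

(a) The diagrams cannot be divided into two groups that use disjoint row labels.

(b) Every cell that carries a hard edge carries a second edge.

(c) Every mark shares its label with another vertex.

For a given pattern, the joint cumulant of the monomials is the product of the factors $h_i$ and a fixed polynomial in the $\mathbf z_t$, the $\mathbf g_i$ and the moments. The contribution of the pattern is therefore an average, over distinct labels of its classes, of this polynomial times the weights and

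$$
\Gamma=T^{-n_0}\prod_iw_i^{\,n_i-1}h_i^{H_i}.
$$

Here $n_0$ is the number of row vertices minus the number of row classes. The product runs over column classes, $n_i$ is the size of the class, and $H_i$ is the number of hard edges that meet it. Distinctness of labels and a suitable multiple of $\Gamma$ can be absorbed in a new weight $\omega$. So it suffices to bound $\Gamma$.

For any set $I$ of column classes, put $H_I=\sum_{i\in I}H_i$. We claim that

$$
n_0+\sum_{i\in I}(n_i-1)\ge m-1+H_I/2 . \tag{A.3}
$$

To see this, contract the core of each diagram to a point and keep only the hard edges. The result is a forest with $H+m$ vertices and $H$ edges. Next identify vertices within each row class and within each column class in $I$. At least $H+m-n_0-\sum_I(n_i-1)$ vertices remain, and the graph is connected by (a).

By (b), a hard edge meeting a class in $I$ shares its cell with another edge. If that edge is soft, the hard edge has become a loop. If it is hard, the two have become parallel. A spanning tree thus has at most $H-H_I/2$ edges, which proves (A.3).

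Take $I=\{i:H_i/2>n_i-1\}$. By (A.1) and (A.3),

$$
\Gamma\le\rho^{H/2}T^{-n_0}\prod_iu_i^{H_i/2-n_i+1}\le C\rho^{H/2}T^{-n_0+H_I/2-\sum_I(n_i-1)}\le C\rho^{H/2}T^{1-m}.
$$

This proves the first statement, and the second when $H\ge2$.

If $H=1$, let $i$ be the class that meets the hard edge. Inequality (A.3), with $I=\emptyset$ and $I=\{i\}$, gives $n_0\ge m-1$ and $n_0+n_i-1\ge m$. Hence

$$
\Gamma\le T^{1-m}h_i\max(T^{-1},w_i)\le CT^{1-m}h_i/u_i=CT^{1-m}\rho/h_i\le CT^{1-m}\rho .
$$

If $H=0$ and $H'\ge2m-1$, then (c) gives $n_0\ge m$. So $\Gamma\le T^{-m}\le CT^{1-m}\rho$.

Finally, $m$ terms of a fixed $Y$ have at most $Cm$ vertices, hence at most $(Cm)^{Cm}$ patterns. The moment–cumulant formula and Hölder's inequality bound each cumulant of monomials, apart from the factors $h_i$, by $(CLm)^{Cm}$. The constants in the bound on $\Gamma$ are at most $C^m$. This proves the last statement. ∎

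For regular $s$, we record three consequences.

First, applying the case $m=1$ to even powers shows that a diagram with $H$ hard edges is $\prec\rho^{H/2}$. This remains true when $\omega$ is random, provided that it is $\prec1$ and independent of the errors in the diagram given $s$.

Second, every array is $\prec1$. Indeed, the average of any even power of an array is a diagram, and every label has probability at least $T^{-C}$.

Third, the cumulant bounds give $Y-\mathbb E_sY\prec T^{-1/2}$ for $Y\in\mathcal D$. Therefore

$$
\mathbb E_sY\in\rho\mathcal C\quad\text{and}\quad Y\prec\kappa\qquad\text{for }Y\in\mathcal I. \tag{A.4}
$$

**Lemma A.2 (Re-estimation).** *Under Assumptions 1–3:*

*(i) every $s_l$ is regular;*

*(ii) $Q(\hat s)-Q(s)\approx\mathcal I$ for every $Q\in\mathcal C$;*

*(iii) $\hat\theta-\theta_{\mathbf R}\approx\sigma\zeta+\mathcal D_+$ and $\hat\sigma^{-1}-\sigma^{-1}\approx\mathcal I$.*

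*Proof.* Suppose $s$ is regular. By (A.4), elements of $\mathcal I$ are polynomially small. Neumann and Taylor series in them may therefore be truncated with error $T^{-K}$, and we do so without comment.

*Principal components.* Give $\mathbb R^T\oplus\mathbb R^N$ the squared norm $T^{-1}\sum_t\phi_t^2+\sum_iw_i\phi_i^2$. A $T\times N$ array $A$ acts on this space as the self-adjoint operator

$$
(A\phi)_t=\sum_iw_iA_{ti}\phi_i,\qquad (A\phi)_i=T^{-1}\sum_tA_{ti}\phi_t .
$$

The signal array $\sum_j\ell_jf_{tj}g_{ij}$ has eigenvalues $\ell_{\pm j}=\pm\ell_j$, with unit eigenvectors $\psi_{\pm j}=(f_{\cdot j},\pm g_{\cdot j})/\sqrt2$. The noise array $\mathcal K=(h_ie_{t,i})$ has operator norm $\|\mathbf E\|/\sqrt{T\lambda_*}\prec\sqrt\rho$. This uses $\|\mathbf E\|\prec\sqrt{N+T}$, which follows from truncation and the matrix Bernstein inequality (Tropp, 2012). The leading eigenpairs of the sum are $\hat\ell_j$ and $(\hat f_{\cdot j},\hat g_{\cdot j})/\sqrt2$.

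The reduced resolvent of the signal at $\ell_j$ is

$$
\mathcal R_j=\ell_j^{-1}\Big(I-\sum_{j'}\psi_{j'}\psi_{j'}^*\Big)+\sum_{j'\ne j}(\ell_j-\ell_{j'})^{-1}\psi_{j'}\psi_{j'}^*,
$$

where $j'$ ranges over $\pm1,\dots,\pm r$. Its norm is bounded whp. Write the perturbed eigenvector as a multiple of $\psi_j+\phi$ with $\phi\perp\psi_j$. The eigenvalue equation becomes

$$
\hat\ell_j-\ell_j=\langle\psi_j,\mathcal K(\psi_j+\phi)\rangle,\qquad \phi=\mathcal R_j\{\mathcal K-(\hat\ell_j-\ell_j)\}(\psi_j+\phi). \tag{A.5}
$$

The Weyl and Davis–Kahan inequalities give $|\hat\ell_j-\ell_j|+\|\phi\|\le C\|\mathcal K\|$. Iterating (A.5) from $\phi=0$ reduces the error by a factor $C\|\mathcal K\|$ at each step.

Each application of $\mathcal K$ adds a hard edge, and each inner product produces a diagram. Passing to the supremum norm costs at most a fixed power of $T$. After normalization we obtain

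$$
\hat{\mathbf f}_t-\mathbf f_t,\quad \hat{\mathbf g}_i-\mathbf g_i,\quad \hat\ell_j-\ell_j\ \approx\ \mathcal D_+ . \tag{A.6}
$$

*Residuals.* Let $\hat{\mathbf P}=\hat{\mathbf F}\hat{\mathbf F}'/T$, and let $\mathbf V$ and $\hat{\mathbf V}$ be the loading matrices with columns scaled to unit length. We have $\hat{\mathbf E}=(\mathbf I-\hat{\mathbf P})\mathbf X$ and $\hat{\mathbf E}\hat{\mathbf V}=\mathbf 0$. Solving the second equation for $(\mathbf I-\hat{\mathbf P})\mathbf F\boldsymbol\Lambda^{1/2}$ gives

$$
\mathbf E-\hat{\mathbf E}=\hat{\mathbf P}\mathbf E+(\mathbf I-\hat{\mathbf P})\mathbf E\hat{\mathbf V}(\mathbf V'\hat{\mathbf V})^{-1}\mathbf V'.
$$

Entry by entry, this reads

$$
h_i(e_{t,i}-\hat e_{t,i})=\hat{\mathbf f}_t'(\mathcal K\hat{\mathbf f})_i+\{(\mathbf I-\hat{\mathbf P})\mathcal K\hat{\mathbf g}\}_t'(\mathbf V'\hat{\mathbf V})^{-1}\mathbf g_i\approx\mathcal D_+ .
$$

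For the regression,

$$
\hat{\boldsymbol\delta}-\boldsymbol\delta=(\hat{\mathbf Z}'\hat{\mathbf Z})^{-1}\hat{\mathbf Z}'\{\boldsymbol\epsilon-(\hat{\mathbf F}-\mathbf F)\boldsymbol\gamma\}\approx(\mathbf Z'\mathbf Z)^{-1}\mathbf Z'\boldsymbol\epsilon+\mathcal D_+ .
$$

The leading term is a combination of marks, so $\hat\epsilon_t-\epsilon_t\approx\mathcal I$. Since $T^{-1}\sum_ta_t^2(\epsilon_t^2-\mu_t^{(2)})$ is also a combination of marks, $\hat\sigma^2-\sigma^2\approx\mathcal I$.

By (A.6), the data-dependent targets differ from the fixed one by elements of $\mathcal D_+$. For $\hat{\mathbf H}$, this uses the fact that $\ell_j/\ell_{j'}$ is a coefficient when $\lambda_1\le M\lambda_r$. This proves (iii).

*Error laws.* The moments of $\hat s$ satisfy

$$
\hat\mu_{ti}^{(\nu)}-\mu_{ti}^{(\nu)}\approx h_i^{-1}\mathcal D_+,\qquad \hat\mu_t^{(\nu)}-\mu_t^{(\nu)}\approx\mathcal I. \tag{A.7}
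$$

Under (W), all odd moments vanish. For even $\nu$, we have $\hat\mu_{ti}^{(\nu)}=\hat e_{t,i}^\nu$ and $\mu_{ti}^{(\nu)}=e_{t,i}^\nu$, so (A.7) follows from the binomial formula. The same argument applies to $\epsilon_t$.

Under (R), expand the $\nu$-th sample moment of the centered residuals in the same way. The only new terms are

$$
T^{-1}\sum_t\big(e_{t,i}^\nu-\mu_{ti}^{(\nu)}\big)\qquad\text{and}\qquad T^{-1}\sum_t\big(\epsilon_t^\nu-\mu_t^{(\nu)}\big),
$$

including $\nu=1$ for the centering. The first is $h_i^{-1}$ times a hard edge, and the second is a mark.

*Conclusion.* A diagram in $\mathcal C$ has only core vertices. Evaluated at $\hat s$, each of its factors is the old factor plus an array that is $\approx\mathcal I$, by (A.6), (A.7) and (A.1). Expanding the product proves (ii) for diagrams.

It follows that $\vartheta(\hat s)-\vartheta(s)\approx\mathcal I$. Taylor's formula then extends (ii) to coefficients, and hence to all of $\mathcal C$. Finally, $\vartheta(\hat s)-\vartheta(s)\prec\kappa$, and the fitted factors, normalized loadings and residuals are all $\prec1$. So $\hat s$ is regular, and (i) follows by induction. ∎

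**Lemma A.3 (Expansions at every bootstrap level).** *Let $Y\in\zeta+\mathcal N$, and let $c_m$ be $T^{m-1}$ times its $m$-th cumulant under $\mathbb P_s$. Then $c_m\in\mathcal C$, $c_1\in\rho\mathcal C$ and $c_2\approx1+\rho\mathcal C$. For each $K$ and all sufficiently large fixed $J$, the following hold whp.*

*(i) The distribution function of $\sqrt T(Y-c_1)$ under $\mathbb P_s$ is uniformly within $T^{-K}$ of a smooth function $\Psi$. The functions $\Psi-\Phi$ and $\Psi'-\Phi'$ are uniformly $o(1)$.*

*(ii) If $|U-\sqrt TY|\le T^{-K}$ whp, the $\pi$-quantile of $U$ under $\mathbb P_s$ is*

$$
z_\pi+\sqrt Tc_1+\Pi+O(T^{-K}).
$$

*Here $\Pi$ is a polynomial in $(c_2-1,c_3,\dots,c_{J+2},T^{-1/2})$ that depends only on $J$ and $\pi$. Every term of $\Pi$ contains $c_2-1$ or $T^{-1/2}$. If $\pi=1/2$, every term contains $T^{-1/2}$.*

*Proof.* The claims about $c_m$ follow from Lemma A.1 and $T\operatorname{Var}_s\zeta=1$. In particular, a covariance between $\zeta$ and a term with two marks involves three marks.

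Let $\varphi$ be the characteristic function of $\sqrt T(Y-c_1)$ under $\mathbb P_s$. Let $\Psi$ be the $J$-term Edgeworth series with cumulants $T^{1-m/2}c_m$, $m\ge2$. Since $c_2-1\prec\rho$ and $c_m\prec1$, the function $\Psi$ has the properties stated in (i). We compare Fourier transforms on two ranges.

*Step 1: small frequencies.* Put $n=\lceil T^\eta\rceil$. By Lemma A.1, we can choose $\eta>0$ so small that, whp,

$$
|c_m|\,n^{m/2}\le T^{m/12}\qquad(3\le m\le2n),
$$

and $1/2\le c_2\le2$. Define the entire function

$$
\Xi(z)=\exp\Big(\sum_{m=2}^{2n}T^{1-m/2}c_mz^m/m!\Big).
$$

On $|z|=\sqrt n$, we have $|\Xi(z)|\le2e^n$. Its $m$-th Taylor coefficient is therefore at most $2e^nn^{-m/2}$ in absolute value.

For $m\le2n$, this coefficient is the $m$-th moment of $\sqrt T(Y-c_1)$ divided by $m!$. Taylor's formula for $\varphi$, with the remainder bounded by the moment of order $2n$, gives

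$$
|\varphi(\xi)-\Xi(\mathrm i\xi)|\le Ce^n(|\xi|/\sqrt n)^{2n}\qquad\text{for }|\xi|\le\sqrt n/e .
$$

The integral of this bound against $d\xi/|\xi|$ is $O(e^{-n})$.

Next write $\Xi(\mathrm i\xi)=e^{-c_2\xi^2/2}\exp A(T^{-1/2})$, where

$$
A(v)=\sum_{m=3}^{2n}v^{m-2}c_m(\mathrm i\xi)^m/m! .
$$

For complex $v$ with $|v|\le T^{-1/4}$, we have $|A(v)|\le\min(1,|\xi|^3)$. The Fourier transform of $\Psi'$ is obtained by truncating the Taylor series of $\exp A(v)$ after $v^J$. By Cauchy's estimate, it differs from $\Xi(\mathrm i\xi)$ by at most

$$
Ce^{-\xi^2/4}\min(1,|\xi|^3)\,T^{-(J+1)/4}.
$$

For $|\xi|>\sqrt n/e$, the transform of $\Psi'$ is negligible because of its Gaussian factor.

*Step 2: large frequencies.* We show that, for every $K'$,

$$
\sup_{|\xi|\ge T^{\eta/3}}\mathbb E|\varphi(\xi)|^2=O(T^{-K'}). \tag{A.8}
$$

Draw two independent samples from $s=s_l$, giving $Y$ and $\tilde Y$. Then $\mathbb E|\varphi(\xi)|^2=\mathbb E\exp\{\mathrm i\xi\sqrt T(Y-\tilde Y)\}$. We integrate over one Gaussian coordinate of the original error vector $\boldsymbol\epsilon$.

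Represent every (W) draw, including those from $s_0$, by signs multiplying the current errors or residuals. Represent every bootstrap (R) draw by a selection matrix.

All factor estimates along the chain are free of $\boldsymbol\epsilon$. Given the idiosyncratic errors, the signs and the selections, all coefficient estimates and regression residuals are affine in $\boldsymbol\epsilon$. In particular, the regression errors of the two samples are $\mathbf A\boldsymbol\epsilon$ and $\tilde{\mathbf A}\boldsymbol\epsilon$ plus constants. In the one exceptional case, $l=0$ under (R), take $\mathbf A=\mathbf I$ and $\tilde{\mathbf A}=\mathbf 0$, and condition on the second sample.

Least squares and centering matrices have entries $\prec T^{-1}$. Selection matrices have unit row sums and column sums $\prec1$. Induction along the chain gives two facts:

- The Jacobian of each coefficient estimate has entries $\prec T^{-1}$.
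- The Jacobian of each residual or error vector is a product of sign and selection matrices plus a matrix with entries $\prec T^{-1}$.

Thus $\mathbf A$ and $\tilde{\mathbf A}$ have absolute row and column sums $\prec1$.

Let $\mathbf A_t^-$ denote the rows of $\mathbf A^-=\mathbf A-\tilde{\mathbf A}$, viewed as vectors, and put $\mathbf x=\sum_ta_t\mathbf A_t^-$. Then $\max_t|x_t|\prec1$. We claim that $\|\mathbf x\|^2\ge T/C$ whp.

In the exceptional case, this holds because $\sum_ta_t^2\ge T/C$. Otherwise, given the chain up to $s_l$, the $\mathbf A_t^-$ are independent and symmetric. Up to a vector of norm $\prec T^{-1/2}$, each is a difference of two signed unit vectors. These differ with conditional probability at least $1/3$. Hoeffding's inequality therefore gives $\sum_ta_t^2\|\mathbf A_t^-\|^2\ge T/C$ whp.

By symmetry, the cross terms in $\|\mathbf x\|^2$ form a Rademacher quadratic form. Its conditional variance is at most $2T\max_ta_t^4\,\|\mathbf A^-\|^4\prec T$. The cross terms are thus $\prec\sqrt T$ by hypercontractivity, and the claim follows.

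Set $\mathbf v=\mathbf x/\|\mathbf x\|$. It does not depend on $\boldsymbol\epsilon$ or on the idiosyncratic errors of the two new samples, and its entries are $\prec T^{-1/2}$. Let $\upsilon\sim N(0,\sigma_0^2)$ be the coordinate along $\mathbf v$ of the Gaussian component of $\boldsymbol\epsilon$. Write $\sqrt T(Y-\tilde Y)=G(\upsilon)$, holding everything else fixed.

Now shift $\upsilon$ by $v$, with $|v|\le2T^{1/4}$. All row factors of the diagrams, and $\vartheta(s)$, are polynomials in $v/\sqrt T$ with coefficients $\prec1$. These coefficients do not involve the new idiosyncratic errors. Condition on them and absorb them in $\omega$. The first consequence of Lemma A.1 then shows that the $m$-th derivative of a term with $H$ hard edges is $\prec T^{-m/2}\rho^{H/2}$, uniformly in $v$.

Every mark remains $\prec T^{-1/4}$ after the shift. One differentiation of a term with two marks leaves at least one of them intact. Hence the terms in $\mathcal N$ contribute $\prec\sqrt\rho+T^{-1/4}$ to $G'$.

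The terms $\zeta$ and $\tilde\zeta$ contribute $\|\mathbf x\|/(\sigma\sqrt T)+o(1)$. For every fixed $m_0$, we conclude that, whp and throughout the range of shifts,

$$
G'\ge C^{-1},\qquad |G^{(m)}|\le1\quad(2\le m\le m_0).
$$

Since $|\upsilon|\le T^{1/4}$ whp, these inequalities hold whp on the whole interval $[-T^{1/4},T^{1/4}]$. That event does not depend on $\upsilon$. On it, insert a smooth cutoff and integrate by parts $m_0-1$ times against the Gaussian density. The conditional expectation of $e^{\mathrm i\xi G(\upsilon)}$ is then at most

$$
C|\xi|^{1-m_0}+Ce^{-\sqrt T/C}
$$

in absolute value. As $m_0$ is arbitrary, (A.8) follows.

*Step 3: inversion.* Esseen's inequality (Feller, 1971, Section XVI.3) bounds the uniform distance in (i) by

$$
C\int_{|\xi|\le T^{K+1}}\frac{|\varphi(\xi)-\widehat{\Psi'}(\xi)|}{|\xi|}\,d\xi+CT^{-K-1}\sup|\Psi'|.
$$

Step 1 controls the range $|\xi|\le\sqrt n/e$. Inequality (A.8) and Markov's inequality control the rest whp. This proves (i).

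Near $z_\pi$, the derivative $\Psi'$ is bounded away from zero. The quantile of $U-\sqrt Tc_1$ is therefore $\Psi^{-1}(\pi)+O(T^{-K})$. Formal inversion of $\Psi$ gives the Cornish–Fisher series (Hall, 1992, Section 2.5):

$$
\sqrt{c_2}\,z_\pi+\sum_{m=1}^JT^{-m/2}p_m .
$$

Each $p_m$ is a fixed polynomial in $c_2^{\pm1/2},c_3,\dots,c_{m+2}$, and the remainder is $\prec T^{-(J+1)/2}$. Expanding $c_2^{\pm1/2}$ around one to order $J$ adds an error $\prec\rho^{J+1}$. This proves (ii). ∎

### A.4 Groups of series

To prove Remark 1, pad the groups with zero series so that they all have the same bounded size $d$. This changes neither the PCs nor the regression, and it changes $N$ by a bounded factor.

Let $i$ index groups. Then $e_{t,i}$ is a $d$-vector, and $\mathbf v_i$ and $\mathbf g_i$ are $d\times r$ blocks measured in the Frobenius norm. Read each exponent $\nu$ of $e_{t,i}$ as a multi-index, with "even" meaning even total degree.

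Each application of $\mathcal K$ is now a finite sum over coordinates. The bound on $\|\mathbf E\|$ follows by splitting $\mathbf E$ into $d$ matrices with independent entries. Lemma A.1 uses only independence between distinct cells, and (A.7) follows from the multinomial formula. The remaining arguments are unchanged. ∎
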